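\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{lemma}
\newtheorem*{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ON}{\mathsf{ON}}
\newcommand{\OFF}{\mathsf{OFF}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\Ind}{\textsf{Index}}
\newcommand{\BInd}{\textsf{Bayes-Index}}
\newcommand{\pmax}{p_{\max}}

\title{Optimal online matching on stochastic block models,\\ up to a constant number of edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Work on online bipartite matching in the stochastic block model (SBM) has analyzed particular heuristics. The optimal online policy is known only as a dynamic program whose size is exponential in the number of classes. We show that a convex program essentially solves the problem. If all edge probabilities are at most $p$, a deterministic polynomial-time index policy obtains a fraction $1-p/8-O(p^2)$ of the online optimum, for any number of classes, any horizon and any time-varying arrival distribution. A fraction $1-c_0p$ is NP-hard for an absolute constant $c_0>0$, so the order of the loss is optimal. In the sparse regime, with $N$ offline nodes and edge probabilities at most $a/N$, the policy loses at most $a/8+o(1)$ edges in total. We identify the limiting optimal value through a differential inclusion, attain it in linear time, and show that the Erd\H{o}s--R\'enyi graph is not the hardest block model. Finally, when the offline classes are hidden and must be inferred from the edges, we give a policy within $O(\sqrt N)$ edges of the Bayes-optimal one.
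\end{abstract}

\section*{Introduction}

In online bipartite matching, one side of a graph is given in advance. The nodes of the other side arrive one at a time with their edges, and each must be matched immediately or lost. This is the usual model for allocating advertisements, rides and tasks. Its two basic worst-case guarantees are now known exactly: the best competitive ratio is $1-1/e$ for adversarial arrivals \cite{KVV}, and $1-e^{1-e}\approx0.8206$ for i.i.d.\ arrivals from a known distribution \cite{CGPV,DFM}. These constants describe the hardest inputs. They do not tell a platform what the best policy is for its own market.

The \emph{stochastic block model} (SBM) is a natural setting for that question. Each node has a class, and edges appear independently with probabilities that depend on the classes of their endpoints. With one offline class, every greedy policy is optimal. With several, the policy must decide which classes to use now and which to save. Brandenberger, Chin, Sheffield and Shyamal \cite{BCSS} proposed several linear-time rules and proved that none is asymptotically optimal. Their only optimal algorithm tabulates all states, whose number is exponential in the number of classes. Cherifa, Calauz\`enes and Perchet \cite{CCP}, whose paper is our starting point, derived fluid limits for the \textsf{Myopic} and \textsf{Balance} policies and measured the cost of learning against \textsf{Balance}. Both papers leave open how to compute the best online value efficiently, and how to attain it.

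We answer both questions with a \emph{fluid program}, a deterministic relaxation of the problem that is convex because the edges are independent. It yields two algorithms.
\begin{itemize}
\item \textbf{\Ind} gives each offline class an index, which approximates the probability that one more free node of that class would be wasted. It matches each arrival to the free neighbor of largest index.
\item \textbf{\BInd} handles hidden offline classes. It applies the same rule, with the edge history of a node in place of its class.
\end{itemize}

Our results are as follows.
\begin{itemize}
\item \textbf{When the offline classes are known:}
\begin{itemize}
\item If all edge probabilities are at most $p$, then \Ind{} obtains a fraction $1-p/8-O(p^2)$ of the online optimum (Theorem~\ref{thm:main}). No other parameter enters the bound. Every node may form its own class, so the result applies to arbitrary random bipartite graphs with independent edges. With $N$ offline nodes and $p=a/N$, the total loss is at most $a/8+o(1)$ edges.
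\item Approximating the online optimum within $1\pm c_0p$ is NP-hard (Theorem~\ref{thm:hard}). The approximability of the problem is therefore $1-\Theta(p)$.
\item In the sparse regime the online optimum is $N\phi+O(a)$, where $\phi$ is the value of a convex control problem, and a linear-time algorithm is asymptotically optimal (Theorem~\ref{thm:limit}).
\item Some sparse SBM has competitive ratio at most $0.8227$, below the Erd\H{o}s--R\'enyi value $0.837$. Together with \cite{DFM}, this locates the worst case within $0.0021$ (Theorem~\ref{thm:ratio}).
\end{itemize}
\item \textbf{When the offline classes are unknown:} in the sparse regime, \BInd{} is within $O(\sqrt N)$ edges of the best online algorithm with the same information, uniformly in the number of hidden classes (Theorem~\ref{thm:latent}).
\end{itemize}

\subsection*{Related works}
Greedy matching has been analyzed on Erd\H{o}s--R\'enyi graphs \cite{MJ} and in the configuration model \cite{NPS}. Efficient optimal policies were known for two special families of block models. Greedy is asymptotically optimal when all expected degrees are equal \cite{BCSS}, and choosing the neighbor of least expected degree is optimal when the matrix of edge probabilities has rank one \cite{ACI}.

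For general known distributions, the online optimum is PSPACE-hard to approximate within some constant \cite{PPSW,BDPSW}, and it is APX-hard even for unweighted i.i.d.\ arrivals \cite{TY}. The known guarantees are accordingly bounded away from one. Examples are $0.678$ for weighted arrivals in a fixed order \cite{BDPSW} and $0.8206$ for unweighted i.i.d.\ arrivals \cite{DFM}. Like that of Teng and Yang \cite{TY}, our reduction uses frequent arrivals to make choices and rare arrivals to test them. Ours must do so with independent edges of small probability.

Several of our ingredients are classical. Time-indexed linear relaxations of the online optimum appear in \cite{TT,PPSW}. Our one-step constraints are Border's inequalities \cite{Border}, and the concavity we use is that of Poisson rounding \cite{DRY}. Fluid limits of Markov decision processes are studied in \cite{GGL}. Re-solving a fluid program gives bounded regret in resource allocation \cite{JK,VB}, with constants that depend on the instance. The main new ingredient here is Lemma~\ref{lem:key}, a bound on the curvature of the fluid value that depends on neither the horizon nor the number of classes.

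\section{Model}

There are $N$ offline nodes and $T$ online nodes. Offline node $n$ has a class $c(n)\in[C]$, and $N_c$ is the size of class $c$. Online node $t$ has a class $d(t)\in[D]$, drawn independently from a distribution $\nu_t$. Given the classes, each edge $(n,t)$ is present independently with probability $p(c(n),d(t))$. When $t$ arrives, its class and its edges are revealed, and the algorithm may match it irrevocably to a free neighbor. All parameters are known. We assume that $0<\pmax:=\max_{c,d}p(c,d)\le1/2$.

Taking $C=N$, $D=T$ and point masses $\nu_t$ gives an arbitrary matrix of edge probabilities with a fixed arrival order. The \emph{sparse regime}, which is the setting of \cite{CCP}, is
\[
p(c,d)=\frac{a_{c,d}}N,\qquad a=\max_{c,d}a_{c,d},\qquad \nu_t=\nu,\qquad T=\alpha N,\qquad N_c=b_cN .
\]
In asymptotic statements we ignore the rounding of $\alpha N$ and $b_cN$.

We write $\ALG$ for the expected matching size of the algorithm under study, $\ON$ for its maximum over all online algorithms, and $\OFF$ for the expected size of a maximum matching. Let $\cF_t$ be the history before arrival $t$. The vector $X_t$ counts the free nodes of each class at that time, and $\cA_t$ is the set of classes in which $t$ has a free neighbor.

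For a vector $x$ we put $x(S)=\sum_{k\in S}x_k$ and $|x|=\sum_k|x_k|$. The basis vectors are $e_k$, inequalities between vectors are coordinatewise, and a maximum over the empty set is $0$. Polynomial time means polynomial in $N$, $T$ and the bit length of the rational parameters.

\section{Known class memberships}

\subsection{A warm-up: the fluid program}

Let $\lambda_{c,d}=-\ln(1-p(c,d))$. If $x$ counts the free nodes, an arrival of class $d$ has a free neighbor in a set $S$ of classes with probability $1-\exp(-\sum_{c\in S}\lambda_{c,d}x_c)$. So, under any algorithm, the probabilities of matching it into the different classes form a vector of
\[
P_d(x)=\Big\{m\in\R_+^C:\ m(S)\le1-\exp\Big(-\sum_{c\in S}\lambda_{c,d}x_c\Big)\text{ for all }S\subseteq[C]\Big\}.
\]
The fluid program allows real vectors $x\ge0$ and replaces each random step by its mean. The mass that it leaves unmatched is
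\begin{equation}\label{eq:U}
U_{T+1}(x)=|x|,\qquad U_t(x)=\min_{m_d\in P_d(x),\ d\in[D]}U_{t+1}\Big(x-\sum_d\nu_t(d)m_d\Big),
\end{equation}
and its value is $\Phi=N-U_1(N_1,\dots,N_C)$. The constraints are jointly convex in $(x,m)$. Unrolling \eqref{eq:U} therefore gives a single convex program with at most $TCD$ variables.

\begin{restatable}{proposition}{propupper}\label{prop:upper}
Each $U_t$ is convex and can be evaluated within $\eta$ in time polynomial in the input and in $\log(1/\eta)$. Moreover $\ON\le\Phi$.
\end{restatable}

\subsection{\Ind}

Set
\[
\ell=-\ln(1-\pmax),\qquad \kappa=\frac{\ell}{1-\ell}=\pmax+O(\pmax^2).
\]
Since $\ell\le\pmax/(1-\pmax)$, we have $\kappa\le\pmax/(1-2\pmax)$ whenever $\pmax<1/2$. The algorithm removes the node whose removal most reduces the predicted waste.

\begin{algorithm}[H]
\caption{\Ind}
\DontPrintSemicolon
\For{$t\in[T]$}{
\If{$\cA_t\ne\emptyset$}{
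For $c\in\cA_t$, compute $U_{t+1}(X_t)-U_{t+1}(X_t-e_c)$ within $\kappa^2/128$\;
Match $t$ to a free neighbor in a class with the largest computed value\;}}
\end{algorithm}

\begin{restatable}{theorem}{thmmain}\label{thm:main}
\Ind{} runs in polynomial time and satisfies
\[
\Big(1-\frac\kappa8\Big)\Phi\ \le\ \ALG\ \le\ \ON\ \le\ \Phi .
\]
In particular, if $\pmax\le a/N$ and $N>2a$, then for all $C$, $D$, $T$ and $(\nu_t)$,
\[
\ON-\ALG\le\frac{a}{8(1-2a/N)}.
\]
\end{restatable}

For $a<8$ and large $N$, \Ind{} thus loses less than one edge in expectation over the whole run. It never reads $d(t)$, so the guarantee also holds when the online classes are hidden. The constant $1/8$ cannot be improved in the comparison with $\Phi$, even by the optimal policy (Appendix~\ref{app:sharp}).

The real process removes whole nodes, whereas the fluid program removes fractions. Each match therefore costs an amount set by the curvature of $U_{t+1}$. Adding up the curvature created by each future arrival gives a cost of order $\ell^2T$ per match, which is useless for dense graphs or long horizons. The next proposition shows that the curvature does not accumulate.

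\begin{restatable}{proposition}{propcurv}\label{prop:curv}
At every $x\ge0$, the function $U_t$ has a subgradient $w\in[0,1]^C$ such that, whenever $x_c\ge1$,
\[
w_c-\frac\kappa8\ \le\ U_t(x)-U_t(x-e_c)\ \le\ w_c .
\]
\end{restatable}

The intuition is as follows. Deleting a node creates a deficit, which later arrivals pass from class to class along an alternating path. To first order, the index of the class holding the deficit is a martingale in $[0,1]$. An arrival creates curvature only to the extent that it spreads the law of this martingale, and a bounded martingale can spread only by a bounded amount. Lemma~\ref{lem:key} makes this exact.

A relative loss of order $\pmax$ is unavoidable for efficient algorithms.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following holds for every fixed rational $p\in(0,1/2]$. On models with i.i.d.\ arrivals and all edge probabilities in $\{0,p\}$, it is NP-hard to approximate $\ON$ within a factor $1\pm c_0p$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time online algorithm has $\ALG\ge(1-c_0p)\ON$ on all these models.
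\end{restatable}

\subsection{The sparse limit}

In \cite{CCP}, a differential inclusion describes the trajectory of one policy. A larger inclusion describes what any policy can achieve. For $x\in\R_+^C$ let
\[
F(x)=\Big\{\sum_d\nu(d)m_d:\ m_d\in\R_+^C,\ \ m_d(S)\le1-\exp\Big(-\sum_{c\in S}a_{c,d}x_c\Big)\text{ for all }d,S\Big\}.
\]
Let $\phi$ be the supremum of $|b-x(\alpha)|$ over the absolutely continuous paths $x:[0,\alpha]\to\R_+^C$ with
\begin{equation}\label{eq:incl}
x(0)=b,\qquad -\dot x\in F(x)\quad\text{almost everywhere}.
\end{equation}
These paths form a convex set.

\begin{restatable}{theorem}{thmlimit}\label{thm:limit}
In the sparse regime with $N\ge4a$, \Ind{} satisfies
\[
N\phi-\frac a4\ \le\ \ALG\ \le\ \ON\ \le\ N\phi+2a .
\]
For fixed $(b,\nu,(a_{c,d}),\alpha)$, there is also an online algorithm with $\ALG=N\phi-o(N)$ whose running time is linear in the number of nodes and edges.
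\end{restatable}

\subsection{Competitive ratio}

Let $\Gamma$ be the infimum of $\liminf_{N\to\infty}\ON/\OFF$ over all sparse models with $\OFF>0$. Over Erd\H{o}s--R\'enyi graphs with $T=N$, the infimum is $0.837$ \cite{MJ,BCSS}. Adding a few arrivals of high degree makes the problem harder.

\begin{restatable}{theorem}{thmratio}\label{thm:ratio}
We have $0.8206<1-e^{1-e}\le\Gamma\le0.8227$. The upper bound holds already with one offline class and two online classes.
\end{restatable}

The lower bound is due to D\"utting, Feldman and Molina \cite{DFM}; our contribution is the example. Given the classes of its arrivals, the example has rank one. It therefore refutes the conjecture in \cite{ACI} that Erd\H{o}s--R\'enyi graphs, on which that paper obtains a ratio of at least $0.831$, are the worst rank-one inputs for its algorithm.

\section{Unknown class memberships}

We now consider the sparse regime with offline classes drawn independently from a known distribution $\mu$ and never revealed. The classes and edges of the arrivals are still observed. An offline node has bounded expected degree, so its class cannot in general be recovered, however large $N$ is. The benchmark $\ON$ is now the Bayes-optimal value, the largest expected matching size of an online algorithm with this information.

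\subsection{\BInd}

The \emph{state} of an offline node is the vector $k\in\mathbb N^D$ that counts its past edges from each online class. Let $\cK=\{k:|k|\le T\}$. Let $\sigma(k,d)$ be $k$ with coordinate $d$ increased by one, and set $\sigma(k,d)=k$ if $|k|=T$. With $\bar p(c)=\sum_d\nu(d)p(c,d)$, define
\begin{equation}\label{eq:post}
\mu_{t,k}(c)\ \propto\ \mu(c)\,(1-\bar p(c))^{t-1-|k|}\prod_dp(c,d)^{k_d},\qquad
\lambda_t(k,d)=\sum_c\mu_{t,k}(c)\,p(c,d).
\end{equation}
We put $\lambda_t(k,d)=0$ if $|k|\ge t$ or if the normalizing constant vanishes.

The fluid program now acts on vectors $x\in\R_+^{\cK}$. Define $P_{t,d}(x)$ like $P_d(x)$, with $\lambda_t(k,d)$ in place of $\lambda_{c,d}$. A node that receives an edge and is not chosen changes state. One step therefore maps $x$ to
\begin{equation}\label{eq:Psi}
\Psi_t(x,m)=\sum_d\nu_t(d)\sum_k\Big[\big(1-\lambda_t(k,d)\big)x_k\,e_k+\big(\lambda_t(k,d)x_k-m_{d,k}\big)e_{\sigma(k,d)}\Big],
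\end{equation}
and the recursion becomes
\begin{equation}\label{eq:Ugen}
U_{T+1}(x)=|x|,\qquad U_t(x)=\min_{m_d\in P_{t,d}(x),\ d\in[D]}U_{t+1}(\Psi_t(x,m)).
\end{equation}
In this setting $X_t$ counts the free nodes in each state. All nodes start in state $0$, and $\Phi=N-U_1(X_1)$.

\begin{algorithm}[H]
\caption{\BInd}
\DontPrintSemicolon
\For{$t\in[T]$}{
Move each free neighbor of $t$ from its state $k$ to $\sigma(k,d(t))$, and let $X'$ be the new counts\;
\If{$t$ has a free neighbor}{
For each state $k$ now held by a free neighbor, compute $U_{t+1}(X'-e_k)$ within $1/(2T)$\;
Match $t$ to a free neighbor whose state has the smallest computed value\;}}
\end{algorithm}

\subsection{Regret}

\begin{restatable}{theorem}{thmlatent}\label{thm:latent}
In the sparse regime with hidden offline classes, let
\[
\mathcal E=a^2\alpha^{3/2}\sqrt{2N}+\tfrac12\alpha a^2+2\alpha^2a^3(a+1).
\]
Then \BInd{} satisfies $\Phi-\mathcal E-1\le\ALG\le\ON\le\Phi+\mathcal E$. Its regret $\ON-\ALG$ is thus $O(\sqrt N)$, with a constant that depends only on $a$ and $\alpha$. For fixed $D$ and arbitrary $C$, it runs in polynomial time.
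\end{restatable}

\section{Conclusion}

On block models with small edge probabilities, one convex program gives both the optimal online value and a policy that nearly attains it. With known classes, the relative loss $\Theta(\pmax)$ is the best possible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The program also covers hidden offline classes. Three questions remain open: the exact constant in the approximability, the exact value of $\Gamma$, and the optimal policy when the classes are hidden on both sides. In the last case the posterior no longer factorizes over the offline nodes, and our argument does not apply.

\appendix

\section{Polymatroids}\label{app:poly}

Let $\cK$ be a finite set and $z\in\R_+^{\cK}$. The function $S\mapsto1-e^{-z(S)}$ is nondecreasing and submodular, so
\[
P(z)=\{m\in\R_+^{\cK}:\ m(S)\le1-e^{-z(S)}\text{ for all }S\subseteq\cK\}
\]
is a polymatroid. A \emph{base} is a point of $P(z)$ with $m(\cK)=1-e^{-z(\cK)}$. For an ordering $\pi$ of $\cK$, let $B_k$ be the set of elements that precede $k$, and define the \emph{priority vector}
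\begin{equation}\label{eq:prio}
m^\pi_k(z)=e^{-z(B_k)}(1-e^{-z_k}).
\end{equation}
If each $j$ is available independently with probability $1-e^{-z_j}$, this is the probability that $k$ is the first available element. On every initial segment $S$ of $\pi$, the coordinates of $m^\pi(z)$ sum to $1-e^{-z(S)}$. We say that $\pi$ is \emph{sorted by} $v$ if $v$ is nonincreasing along $\pi$.

\begin{fact}[{\cite{Edmonds}; \cite[Section 3]{Fujishige}}]
Every point of $P(z)$ is dominated by a base, and the bases are the convex combinations of the priority vectors. For $v\in[0,1]^{\cK}$,
\begin{equation}\label{eq:greedy}
\max_{m\in P(z)}v\cdot m=\int_0^1\big(1-e^{-z(\{k:\,v_k>\theta\})}\big)\,d\theta .
\end{equation}
The bases that attain this maximum are the convex combinations of the $m^\pi(z)$ with $\pi$ sorted by $v$.
\end{fact}

\section{The fluid program}

This section treats the recursion \eqref{eq:Psi}--\eqref{eq:Ugen} for any finite set $\cK$, any map $\sigma$, and any intensities $0\le\lambda_t(k,d)\le\ell\le1$. Recursion \eqref{eq:U} is the case $\cK=[C]$, $\sigma(c,d)=c$. When $t$ is clear, we write $z_d(x)$ for the vector $(\lambda_t(k,d)x_k)_k$ and $z_d(x,S)$ for its sum over $S$. Thus $P_{t,d}(x)=P(z_d(x))$. Feasibility gives $m_{d,k}\le\lambda_t(k,d)x_k$, so $\Psi_t(x,m)\ge0$.

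\subsection{Structure of optimal solutions}

\begin{lemma}\label{lem:smooth}
For every $t$ and $x\ge0$ there is $w_t(x)\in[0,1]^{\cK}$ such that, for all $x'\ge0$,
\begin{equation}\label{eq:smooth}
0\le U_t(x')-U_t(x)-w_t(x)\cdot(x'-x)\le\frac{\ell^2}2(T+1-t)\,|x'-x|^2 .
\end{equation}
In particular, $U_t$ is convex, nondecreasing and $1$-Lipschitz.
\end{lemma}

\begin{proof}
We use backward induction, starting from $w_{T+1}=(1,\dots,1)$. Fix $t\le T$ and $x\ge0$. By continuity and compactness, the minimum in \eqref{eq:Ugen} is attained at some $m$. Since $U_{t+1}$ is nondecreasing, we may take every $m_d$ to be a base. Put
\[
x^+=\Psi_t(x,m),\qquad v=w_{t+1}(x^+).
\]
Then $m$ minimizes $v\cdot\Psi_t(x,\cdot)$. Otherwise, by the upper bound in \eqref{eq:smooth} at time $t+1$, a small step towards a better point would decrease $U_{t+1}$.

Discard the classes $d$ with $\nu_t(d)=0$. Each remaining $m_d$ maximizes $\sum_kv_{\sigma(k,d)}m_{d,k}$ over $P(z_d(x))$. By Appendix~\ref{app:poly}, we can write $m_d=\sum_\pi q_{d,\pi}m^\pi(z_d(x))$, where $q_d$ is a distribution on orderings sorted by $k\mapsto v_{\sigma(k,d)}$. Keep these distributions fixed and define, for $x'\ge0$,
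\[
\Theta(x')=\Psi_t\Big(x',\Big(\sum_\pi q_{d,\pi}m^\pi(z_d(x'))\Big)_{d}\Big).
\]
Then
\begin{equation}\label{eq:frozen}
\Theta(x)=x^+,\qquad U_t(x)=U_{t+1}(x^+),\qquad U_t(x')\le U_{t+1}(\Theta(x')).
\end{equation}

By \eqref{eq:prio}, the difference $z_k-m_k^\pi(z)$ is nondecreasing in every coordinate of $z$. So \eqref{eq:Psi} shows that the Jacobian of $\Theta$ is nonnegative. Its column sums are at most $1$, because $|\Theta(x')|=|x'|-\sum_d\nu_t(d)(1-e^{-z_d(x',\cK)})$. Hence $\Theta$ is nondecreasing and $1$-Lipschitz for $|\cdot|$.

Let $g(x')=v\cdot\Theta(x')$ and $S_{d,\theta}=\{k:v_{\sigma(k,d)}>\theta\}$. The sorted orderings attain \eqref{eq:greedy} at every $x'$, so
\begin{equation}\label{eq:g}
g(x')=\min_{m'}v\cdot\Psi_t(x',m')=v\cdot\Psi_t(x',0)-\sum_d\nu_t(d)\int_0^1\big(1-e^{-z_d(x',S_{d,\theta})}\big)\,d\theta ,
\end{equation}
where the minimum is over the $m'$ feasible at $x'$. The first term on the right is linear in $x'$. Thus $g$ is convex, and its second derivative in a direction $\xi$ is at most $\ell^2|\xi|^2$.

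Set $w_t(x)=\nabla g(x)$. This is the transposed Jacobian of $\Theta$ applied to $v$, so it lies in $[0,1]^{\cK}$. The induction hypothesis, with \eqref{eq:g} for the lower bound and \eqref{eq:frozen} for the upper bound, gives
\[
g(x')-g(x)\le U_t(x')-U_t(x)\le g(x')-g(x)+\frac{\ell^2}2(T-t)|x'-x|^2 .
\]
Taylor's formula for $g$ now yields \eqref{eq:smooth}.
\end{proof}

From now on, $w_t(x)$ denotes the vector constructed in this proof, with one fixed choice of $m$ and $q$ for each $(t,x)$.

\subsection{Computation}

\begin{lemma}\label{lem:comp}
The value $U_t(x)$ can be computed within $\eta\in(0,1)$ in time polynomial in $T$, $|\cK|$, $D$, the bit length of the data and $\log(1/\eta)$.
\end{lemma}

\begin{proof}
Take variables $m_{s,d}\in[0,1]^{\cK}$ for $s\ge t$, and put $x_t=x$ and $x_{s+1}=\Psi_s(x_s,m_s)$. Each $x_s$ is affine and nonincreasing in the variables. The quantity $|x|-U_t(x)$ is the maximum of $\sum_{s,d}\nu_s(d)|m_{s,d}|$ under the convex constraints $m_{s,d}(S)\le1-e^{-z_d(x_s,S)}$.

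Let $n=T|\cK|$ and $\epsilon=\eta/(2n)$, and add $\epsilon$ to every right-hand side. If $m$ satisfies the relaxed constraints, then by induction on $s$ the vector $(m-\epsilon)_+$ satisfies the original ones. So the relaxation changes the value by at most $n\epsilon=\eta/2$. The relaxed set contains all points whose coordinates lie in $[0,\epsilon/(4n)]$, since at such points $m_{s,d}(S)\le\epsilon/4$ and $z_d(x_s,S)\ge-\epsilon/4$.

For separation, use the identity $1-e^{-z}=\min_{y>0}(1-y+y\ln y+yz)$, valid for all real $z$. It shows that, for each $(s,d)$, some most violated set has the form $\{k:m_{s,d,k}>y\,z_d(x_s)_k\}$. There are $O(|\cK|)$ such sets, and all the quantities involved can be evaluated to any precision. This gives a weak separation oracle, and the ellipsoid method \cite[Chapter 4]{GLS} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\propupper*
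\begin{proof}
The first sentence follows from Lemmas~\ref{lem:smooth} and~\ref{lem:comp}. Consider any algorithm. Let $m_{d,c}$ be the probability, given $\cF_t$ and $d(t)=d$, that $t$ is matched into class $c$. Then $m_d\in P_d(X_t)$, and Jensen's inequality gives
\[
\E[U_{t+1}(X_{t+1})\mid\cF_t]\ge U_{t+1}\Big(X_t-\sum_d\nu_t(d)m_d\Big)\ge U_t(X_t).
\]
Hence $N-\ALG=\E|X_{T+1}|\ge U_1(X_1)=N-\Phi$.
\end{proof}

\section{\Ind{} algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}
\thmmain*

The proof has three steps.
\begin{itemize}
\item We define a functional that measures how the indices are spread over a deficit of free nodes, and we bound the effect of one arrival on it.
\item We show that the functional is monotone along the fluid dynamics, which gives Proposition~\ref{prop:curv}.
\item We use $U_t(X_t)$ as a potential for the real process.
\end{itemize}

For $\delta\in\R_+^C$, let $\Pi$ be the random set that contains each class $c$ independently with probability $1-e^{-\kappa\delta_c}$. For $v\in[0,1]^C$, define
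\begin{equation}\label{eq:L}
L(\delta,v)=\E\max_{c\in\Pi}v_c=\int_0^1\big(1-e^{-\kappa\delta(\{c:\,v_c>\theta\})}\big)\,d\theta .
\end{equation}

\begin{lemma}\label{lem:one}
Let $S\subseteq[C]$ and $\lambda\in[0,\ell]^C$. Put $\zeta=\sum_{c\in S}\lambda_c\delta_c$, and let $0\le y\le e^{-\zeta}$. Then
\[
\E\max_{c\in\Pi\cap S}(1-\lambda_cy)\le1-\exp\big(-\kappa\delta(S)+\kappa y(e^\zeta-1)\big).
\]
\end{lemma}

\begin{proof}
Let $h=\delta(S)$. Divide $[0,h]$ into intervals of lengths $\delta_c$, $c\in S$, in nonincreasing order of $\lambda_c$. Let $\lambda(s)=\lambda_c$ on the interval of $c$, and let $\zeta(s)=\int_0^s\lambda$.

Realize $\Pi\cap S$ as the set of intervals hit by a Poisson process of rate $\kappa$. The maximum is attained at the rightmost point of the process, which has density $\kappa e^{-\kappa(h-s)}$. So the left-hand side equals
\[
\int_0^h(1-\lambda(s)y)\,\kappa e^{-\kappa(h-s)}\,ds=1-e^{-\kappa h}\Big(1+\int_0^h\kappa y\lambda(s)\,e^{\kappa s}\,ds\Big).
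\]
With $A(s)=\kappa y(e^{\zeta(s)}-1)$, the right-hand side equals
\[
1-e^{-\kappa h}e^{A(h)}=1-e^{-\kappa h}\Big(1+\int_0^h\kappa y\lambda(s)\,e^{\zeta(s)+A(s)}\,ds\Big).
\]
Since $y\le e^{-\zeta(s)}$, we have $A(s)\le\kappa(1-e^{-\zeta(s)})\le\kappa\zeta(s)$. Therefore
\[
\zeta(s)+A(s)\le(1+\kappa)\ell s=\kappa s ,
\]
and the claim follows.
\end{proof}

The next lemma is the central estimate. Its statement involves neither the horizon nor the number of classes.

\begin{lemma}\label{lem:key}
For recursion \eqref{eq:U}, every $t$ and all $0\le\delta\le x$,
\[
1-\exp\big(-\kappa\,[U_t(x)-U_t(x-\delta)]\big)\ \ge\ L(\delta,w_t(x)).
\]
\end{lemma}

\begin{proof}
For $t=T+1$, both sides equal $1-e^{-\kappa|\delta|}$. Let $t\le T$, take $x^+$, $v$ and $\Theta$ from the proof of Lemma~\ref{lem:smooth}, and write $w=w_t(x)$. Put
\[
\delta^+=\Theta(x)-\Theta(x-\delta).
\]
Since $\Theta$ is nonnegative and nondecreasing, $0\le\delta^+\le x^+$. By \eqref{eq:frozen},
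\[
U_t(x)-U_t(x-\delta)\ge U_{t+1}(x^+)-U_{t+1}(x^+-\delta^+).
\]
By induction, it is enough to prove that $L(\delta^+,v)\ge L(\delta,w)$.

Define
\[
S_\theta=\{c:v_c>\theta\},\qquad y_{d,\theta}=e^{-z_d(x,S_\theta)},\qquad\zeta_{d,\theta}=z_d(\delta,S_\theta).
\]
As $\delta\le x$, we have $y_{d,\theta}\le e^{-\zeta_{d,\theta}}$. The set $S_\theta$ is an initial segment of every ordering used by $\Theta$. So, for any $x'\ge0$, the coordinates of $\Theta(x')$ in $S_\theta$ sum to $x'(S_\theta)-\sum_d\nu_t(d)(1-e^{-z_d(x',S_\theta)})$. Taking $x'=x$ and $x'=x-\delta$ and subtracting gives
\[
\delta^+(S_\theta)=\sum_d\nu_t(d)\Big[\delta(S_\theta)-y_{d,\theta}\big(e^{\zeta_{d,\theta}}-1\big)\Big].
\]
By the integral formula in \eqref{eq:L} and the concavity of $s\mapsto1-e^{-\kappa s}$,
\begin{equation}\label{eq:Llow}
L(\delta^+,v)\ge\sum_d\nu_t(d)\int_0^1\Big[1-\exp\Big(-\kappa\delta(S_\theta)+\kappa y_{d,\theta}\big(e^{\zeta_{d,\theta}}-1\big)\Big)\Big]d\theta .
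\end{equation}

Next, differentiate \eqref{eq:g}. Here $\Psi_t(x',0)=x'$ and $v_c=\int_0^1\mathbf 1\{c\in S_\theta\}\,d\theta$, so
\[
w_c=\sum_d\nu_t(d)\int_0^1\mathbf 1\{c\in S_\theta\}\,(1-\lambda_{c,d}\,y_{d,\theta})\,d\theta .
\]
The integrand is nonnegative, and a maximum of averages is at most the average of the maxima. The first formula in \eqref{eq:L} thus gives
\begin{equation}\label{eq:Lup}
L(\delta,w)\le\sum_d\nu_t(d)\int_0^1\E\max_{c\in\Pi\cap S_\theta}(1-\lambda_{c,d}\,y_{d,\theta})\,d\theta .
\end{equation}
By Lemma~\ref{lem:one}, for every $(d,\theta)$ the integrand in \eqref{eq:Lup} is at most the integrand in \eqref{eq:Llow}.
\end{proof}

\propcurv*
\begin{proof}
Take $w=w_t(x)$. The upper bound is the subgradient inequality. For the lower bound, apply Lemma~\ref{lem:key} with $\delta=e_c$, for which $L(\delta,w)=w_c(1-e^{-\kappa})$. This gives
\[
U_t(x)-U_t(x-e_c)\ge-\frac1\kappa\ln\big(1-w_c+w_ce^{-\kappa}\big)\ge w_c-\frac\kappa8 .
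\]
The last step is Hoeffding's lemma for a Bernoulli variable of mean $w_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:upper} gives the running time and $\ON\le\Phi$. Fix $t$ and let $v=w_{t+1}(X_t)$. Since $X_t$ is integral, an arrival of class $d$ has a free neighbor in $S$ with probability exactly $1-e^{-z_d(X_t,S)}$. By the subgradient inequality and \eqref{eq:greedy},
\[
U_t(X_t)\ge U_{t+1}(X_t)-\sum_d\nu_t(d)\max_{m\in P_d(X_t)}v\cdot m=U_{t+1}(X_t)-\E\Big[\max_{c\in\cA_t}v_c\Bigm|\cF_t\Big].
\]
Let $\epsilon=\kappa/8+\kappa^2/64$. By Proposition~\ref{prop:curv} and the accuracy of the computed indices,
\[
U_{t+1}(X_{t+1})\le U_{t+1}(X_t)-\max_{c\in\cA_t}v_c+\epsilon\,\mathbf 1\{\cA_t\ne\emptyset\}.
\]
Together these give $\E\,U_{t+1}(X_{t+1})\le\E\,U_t(X_t)+\epsilon\,\mathbb P(\cA_t\neq\emptyset)$. \Ind{} matches $t$ exactly when $\cA_t\ne\emptyset$, so summing over $t$ yields
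\[
N-\ALG\le N-\Phi+\epsilon\,\ALG .
\]
Finally, $(1+\epsilon)(1-\kappa/8)=1-(\kappa/8)^3\le1$. Hence $\ALG\ge\Phi/(1+\epsilon)\ge(1-\kappa/8)\Phi$. The additive bound follows from $\Phi\le N$.
\end{proof}

\subsection{Sharpness of the constant}\label{app:sharp}

Consider the sparse model with one offline class and $\alpha>1$, in which an arrival has affinity $a$ with probability $1/\alpha$ and affinity $0$ otherwise. Let $f(x)=1-e^{-\ell x}$. The solution of $\psi'=-f(\psi)$ with $\psi(0)=N$ is
\[
\psi(s)=\ell^{-1}\ln\big(1+(e^{\ell N}-1)e^{-\ell s}\big).
\]
An Euler scheme $(x_j)$ for this equation with step at most $1$ stays below $\psi$, because its update map is nondecreasing and $f(\psi)$ decreases. With step $1$, the error $\psi(j)-x_j$ grows by at most $f(\psi(j))-f(\psi(j+1))$ at step $j$, so it never exceeds $1$.

The fluid program is the scheme with step $1/\alpha$, so $N-\Phi\le\psi(N)$. Let $Z\sim\mathrm{Bin}(\alpha N,1/\alpha)$ count the arrivals of affinity $a$. Applying Proposition~\ref{prop:upper} conditionally on the classes of all arrivals gives $N-\ON\ge\E\psi(Z)-1$.

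Now $\psi''=\ell f(\psi)(1-f(\psi))$ and $\psi'''=O(N^{-2})$. Also $Z$ has mean $N$ and variance $N(1-1/\alpha)$, and $\E|Z-N|^3=O(N^{3/2})$. Taylor's formula gives
\[
\liminf_{N\to\infty}(\Phi-\ON)\ge\frac a2\cdot\frac{1-e^{-a}}{(2-e^{-a})^2}\Big(1-\frac1\alpha\Big)-1 .
\]
The right-hand side is $(1-o(1))\,a/8$ as $a,\alpha\to\infty$.

\section{Proof of Theorem~\ref{thm:hard}}
\thmhard*

We use the gap hardness of independent set in cubic graphs \cite{AK,CC}. There is a rational $\rho\in(0,1)$ for which the following is NP-hard. Given a $3$-regular graph $G$ on $N$ vertices and an integer $K$, distinguish between
\begin{itemize}
\item[(yes)] $G$ has an independent set of size $K$;
\item[(no)] every independent set of $G$ has size at most $(1-\rho)K$.
\end{itemize}
The independence number of a cubic graph lies in $[N/4,N/2]$, so we may assume that $K$ does too. Below, $N\to\infty$ with $p$ fixed, and all error terms are uniform over graphs and algorithms.

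\begin{proof}
\emph{The instance.} Put $\gamma=\rho^2/400$, $q=p/(p+\gamma)$ and $T=\lfloor K/q\rfloor$. Note that $(1-q)p=\gamma q$. The offline nodes are the vertices of $G$, each in its own class. With probability $q$, an arrival is \emph{global}: it is adjacent to each node with probability $p$. Otherwise it is \emph{local}: its class is a uniform edge of $G$, and it is adjacent to each of the two endpoints with probability $p$.

Let $H$ count the global arrivals, and let $J$ count the local arrivals that have a neighbor. Then $\E H\le K$ and $\E J\le2\gamma qT\le\gamma N$.

\emph{The value of a greedy algorithm.} Losing one free node costs at most one future match. So some optimal algorithm matches whenever it can, and we consider only such algorithms. Let $R_t$ be the set of nodes matched before arrival $t$, let $r_t=|R_t|$, and let $e(R)$ be the number of edges of $G$ inside $R$. A local arrival is matched with probability
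\[
\frac2{3N}\big[3p(N-r_t)-p^2e([N]\setminus R_t)\big],\qquad\text{where}\quad e([N]\setminus R_t)=\frac{3N}2-3r_t+e(R_t).
\]
Hence
\[
\E[r_{t+1}\mid\cF_t]=A+(1-B)r_t-\chi\,e(R_t)-q(1-p)^{N-r_t},
\]
with
\[
A=q+(1-q)(2p-p^2),\qquad B=\frac{2(1-q)p(1-p)}N,\qquad\chi=\frac{2(1-q)p^2}{3N}.
\]

We have $r_t\le H+J$, and $H+J$ is binomial with mean at most $(1/2+\gamma)N$. It exceeds $3N/4$ with exponentially small probability. Thus $\sum_t\E\,q(1-p)^{N-r_t}=o(1)$. This sum is the expected number of unmatched global arrivals. Solving the recursion, with $\Lambda=A\sum_{t=1}^T(1-B)^{T-t}$, gives
\begin{equation}\label{eq:rec}
\ALG=\Lambda-\chi\sum_{t=1}^T(1-B)^{T-t}\,\E\,e(R_t)-o(1).
\end{equation}
Since $BT\le\gamma$, every weight $(1-B)^{T-t}$ lies in $[1-\gamma,1]$.

\emph{The yes case.} Let $I$ be an independent set of size $K$, and let the algorithm prefer neighbors in $I$. While at least $\sqrt N$ nodes of $I$ are free, a global arrival misses them with probability at most $(1-p)^{\sqrt N}$. Once fewer are free, at least $K-\sqrt N-J$ global arrivals have occurred, so at most $(H-K)_++\sqrt N+J$ remain. Local arrivals match at most $J$ nodes. Therefore
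\[
\E|R_{T+1}\setminus I|\le2\,\E J+o(N)\le(2\gamma+o(1))N .
\]
As $e(R_t)\le3|R_t\setminus I|$ and $6\gamma=0.015\rho^2$, equation \eqref{eq:rec} gives, for large $N$,
\[
\ON\ge\Lambda-0.02\,\rho^2\chi NT .
\]

\emph{The no case.} Deleting one endpoint of each edge inside $R_t$ leaves an independent set, so $e(R_t)\ge r_t-(1-\rho)K$. Also $\E r_t\ge q(t-1)-o(1)$. For $t\ge(1-\rho/2)T$ this gives
\[
\E\,e(R_t)\ge\rho K/2-O(1)\ge\rho N/8-O(1).
\]
The sum in \eqref{eq:rec} is then at least $((1-\gamma)\rho^2/16-o(1))NT$. So, for large $N$,
\[
\ON\le\Lambda-0.06\,\rho^2\chi NT .
\]

\emph{The gap.} Both thresholds can be computed in polynomial time. For large $N$ we have $\chi NT=\frac23p\gamma qT\ge p\gamma N/7$. The thresholds therefore differ by at least $\rho^2\gamma pN/175>2.2\,\gamma^2pN$. Since $\ON\le N$, the first claim holds with $c_0=\gamma^2$.

For the second claim, the value of a polynomial-time algorithm can be estimated within $o(N)$ by simulation, with high probability. If $\ALG\ge(1-c_0p)\ON$, this estimate separates the two cases.
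\end{proof}

\section{The sparse regime}

\subsection{Proof of Theorem~\ref{thm:limit}}
\thmlimit*

We first compare $\Phi$ with $N\phi$, and then show how to follow a given solution of \eqref{eq:incl}. The set $F(x)$ is compact, convex and nondecreasing in $x$. By the concavity of $1-e^{-z}$, it satisfies $sF(x)\subseteq F(sx)$ for $s\in[0,1]$. Solutions of \eqref{eq:incl} are nonincreasing, so averaging the derivative gives
\begin{equation}\label{eq:avg}
\frac{x(\tau)-x(\tau+h)}h\in F(x(\tau)).
\end{equation}

\begin{lemma}\label{lem:disc}
We have $N\phi\le\Phi\le N\phi+2a$.
\end{lemma}

\begin{proof}
Let $p=a/N$ and $Q(x)=\sum_d\nu(d)P_d(x)$. From $p(c,d)\le\lambda_{c,d}\le p(c,d)/(1-p)$ we get
\[
(1-p)Q(x)\subseteq F(x/N)\subseteq Q(x).
\]
If $x(\cdot)$ solves \eqref{eq:incl}, then by \eqref{eq:avg} the sequence $x_t=Nx((t-1)/N)$ is feasible for the fluid program. Thus $\Phi\ge N\phi$.

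Conversely, let $(x_t)$ be optimal for the fluid program, and let $\bar x$ be the linear interpolation of the values $x_t/N$ at the times $(t-1)/N$. During step $t$, we have $-\dot{\bar x}\in Q(x_t)$ and $\bar x\ge x_{t+1}/N\ge(1-\ell)x_t/N$. With $s=(1-p)(1-\ell)\ge1-2p$, it follows that $-s\dot{\bar x}\in F(\bar x)$. The path $b-s(b-\bar x)$ dominates $\bar x$, so it solves \eqref{eq:incl}. Hence $N\phi\ge(1-2p)\Phi\ge\Phi-2a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For $N\ge4a$ we have $\kappa N/8\le a/4$. The displayed bounds follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:disc}.

For the linear-time algorithm, fix $\eta\in(0,1)$, a solution $x$ of \eqref{eq:incl} of value at least $\phi-\eta$, and $h\le\eta/a$ with $\alpha/h$ an integer. Put $x^j=x(jh)$. By \eqref{eq:avg}, $x^{j+1}\ge(1-ah)x^j\ge(1-\eta)x^j$, and so
\[
u^j:=(1-\eta)\,\frac{x^j-x^{j+1}}h\in F(x^{j+1}).
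\]
By Appendix~\ref{app:poly}, there are distributions on orderings, one for each $d$, whose priority vectors at $(a_{c,d}x_c^{j+1})_c$ have a $\nu$-average that dominates $u^j$.

Phase $j\ge0$ consists of $hN$ consecutive arrivals. During it, the algorithm keeps exactly $\lfloor Nx_c^{j+1}\rfloor$ free nodes of each class $c$ marked as \emph{active}. An arrival draws an ordering from the distribution of its class, and selects the first offline class in which it has an active neighbor. If that class still has an inactive free node, the arrival is matched to an active neighbor in it, and the inactive node becomes active. Otherwise the arrival is dropped.

By induction, class $c$ has at least $\lfloor Nx^j_c\rfloor$ free nodes when phase $j$ starts. The active counts are constant within the phase, so the number of selections of class $c$ is binomial, with mean at least $hNu_c^j-O(1)$. The first $\lfloor Nx_c^j\rfloor-\lfloor Nx_c^{j+1}\rfloor\ge hNu^j_c-1$ selections all produce matches. Summing over $j$ and $c$ gives
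\[
\ALG\ge(1-\eta)(\phi-\eta)N-O_\eta(\sqrt N).
\]

The table of distributions does not depend on $N$. By the proof of Lemma~\ref{lem:disc}, it can be computed from a fluid program whose size depends only on $\eta$ and the parameters. The work per edge and per arrival does not depend on $\eta$. The active counts only decrease, so marking takes $O(N)$ operations in total. Letting $\eta\to0$ slowly enough with $N$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}
\thmratio*

We use two known results.
\begin{itemize}
\item If the neighborhoods of the arrivals are i.i.d.\ with a known law, then $\ON\ge(1-e^{1-e})\OFF$ \cite[Theorem 1.1]{DFM}. This gives the lower bound.
\item In the bipartite Erd\H{o}s--R\'enyi graph with $N$ nodes per side and edge probability $a_1/N$, the fraction of each side missed by a maximum matching converges in probability to
\[
\beta=\max_{0\le s\le a_1}f(s),\qquad f(s)=\exp(-a_1e^{-s})+(1+s)e^{-s}-1 .
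\]
See \cite{BLS} and \cite[Theorem 1]{ASY}.
\end{itemize}

\begin{proof}[Proof of the upper bound]
Let $s_1=1.2/(e^{1.2}-1)$, $s_2=s_1+1.2$ and $a_1=s_1e^{s_2}=s_2e^{s_1}$. The critical points of $f$ solve $\ln s+a_1e^{-s}=\ln a_1$, and the derivative of the left-hand side vanishes at most twice. Three solutions are $s_1$, $s_2$ and the root of $se^s=a_1$, which lies between them. So these are all the solutions, and they are simple. Since $f'(0)>0$,
\[
\beta=f(s_1)=f(s_2)=\frac{s_1+s_2+s_1s_2}{a_1}-1 .
\]

Take one offline class, $\alpha=1+\beta$, and two online classes with probabilities $1/\alpha$ and $\beta/\alpha$ and affinities $a_1$ and $a_2$. With high probability there are $N+o(N)$ arrivals of the first class and $\beta N+o(N)$ of the second.

A maximum matching of the first class leaves $\beta N+o(N)$ offline nodes free. Extend it greedily with the second class. While $N/\sqrt{a_2}$ nodes are free, each such arrival fails with probability at most $e^{-\sqrt{a_2}}$. Hence $\liminf_N\OFF/N\to1$ as $a_2\to\infty$.

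For any $a_2$, a solution of \eqref{eq:incl} has $-\dot x\le1-e^{-a_1x}/\alpha$. So $W=e^{a_1x}$ satisfies $\dot W\ge-a_1(W-1/\alpha)$, and
\[
W(\alpha)\ge\frac1\alpha+\Big(e^{a_1}-\frac1\alpha\Big)e^{-a_1\alpha}.
\]
Numerically, $s_1=0.51721\ldots$, $a_1=2.88037\ldots$ and $a_1\alpha=3.12260\ldots$, and the right-hand side exceeds $1.6666$. Thus $x(\alpha)>0.17733$ and $\phi\le0.82267$. By Theorem~\ref{thm:limit}, $\ON\le N\phi+O(1)$. Taking $a_2$ large completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:latent}}
\thmlatent*

The proof has two steps.
\begin{itemize}
\item We show that $\lambda_t(k,d)$ is close to the true conditional probability of an edge.
\item We compare one step of the real process with one step of the fluid program.
\end{itemize}

Let $p=a/N$. All intensities are at most $p$, so Lemma~\ref{lem:smooth} applies with $\ell=p$. Fix $t$, and let $k_n$ be the state of node $n$ before arrival $t$. Given the classes of the past arrivals, the pairs formed by the class and the edges of a node are independent across offline nodes. The decisions of the algorithm carry no further information. So the offline classes are independent given $\cF_t$. Let $\tilde\mu_n$ be the conditional law of $c(n)$, and let $\tau_n$ be its total variation distance from $\mu_{t,k_n}$.

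\begin{lemma}\label{lem:tv}
We have $\E\,\tau_n\le p\sqrt{T/2}$.
\end{lemma}

\begin{proof}
Let $O$ list the past arrivals adjacent to $n$, with their classes, and let $Z$ list the classes of the other past arrivals. By \eqref{eq:post}, $\mu_{t,k_n}$ is the law of $c(n)$ given $O$, whereas $\tilde\mu_n$ is its law given $(O,Z)$.

Given $O$ and $c(n)=c$, the entries of $Z$ are i.i.d.\ with law $\nu^c(d)=\nu(d)(1-p(c,d))/(1-\bar p(c))$. Since $p\le1/2$,
\[
\mathrm{KL}(\nu^c\,\|\,\nu)\le\chi^2(\nu^c\,\|\,\nu)=\frac{\operatorname{Var}_{d\sim\nu}p(c,d)}{(1-\bar p(c))^2}\le p^2 .
\]
The mutual information is at most the expected divergence of the conditional law of $Z$ from any reference law that does not depend on $c$. Taking the product of copies of $\nu$ gives
\[
\E\,\mathrm{KL}(\tilde\mu_n\,\|\,\mu_{t,k_n})=I(c(n);Z\mid O)\le Tp^2 .
\]
Pinsker's and Jensen's inequalities finish the proof.
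\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
The running time follows from Lemma~\ref{lem:comp} and $|\cK|\le(T+1)^D$. Let $v=w_{t+1}(X_t)$, let $E_t$ be the set of free neighbors of $t$, and put
\[
Y=\sum_{n\in E_t}\big(v_{\sigma(k_n,d(t))}-v_{k_n}\big)-\max_{n\in E_t}v_{\sigma(k_n,d(t))} .
\]
Every decision has $|X_{t+1}-X_t|\le2|E_t|$ and $v\cdot(X_{t+1}-X_t)\ge Y$. Equality holds in the second bound if $E_t$ is empty, or if a maximizing neighbor is matched. By Lemma~\ref{lem:smooth},
\begin{align}
U_{t+1}(X_{t+1})&\ge U_{t+1}(X_t)+Y&&\text{for every algorithm},\label{eq:l1}\\
U_{t+1}(X_{t+1})&\le U_{t+1}(X_t)+Y+2Tp^2|E_t|^2+1/T&&\text{for \BInd}.\label{eq:l2}
\end{align}

For the fluid step, let $\bar Y=\min_mv\cdot(\Psi_t(X_t,m)-X_t)$. Every feasible $m$ has $|\Psi_t(X_t,m)-X_t|\le2pN=2a$, so Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:l3}
U_{t+1}(X_t)+\bar Y\le U_t(X_t)\le U_{t+1}(X_t)+\bar Y+2Tp^2a^2 .
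\end{equation}

It remains to compare $Y$ and $\bar Y$. Given $\cF_t$ and $d(t)=d$, the edges of $t$ are independent with probabilities $\tilde p_{n,d}=\sum_c\tilde\mu_n(c)p(c,d)$. These satisfy $|\tilde p_{n,d}-\lambda_t(k_n,d)|\le p\,\tau_n$. With $n$ ranging over the free nodes,
\[
\E[Y\mid\cF_t]=\sum_d\nu(d)\Big[\sum_n\tilde p_{n,d}\big(v_{\sigma(k_n,d)}-v_{k_n}\big)-\int_0^1\Big(1-\prod_{n:\,v_{\sigma(k_n,d)}>\theta}(1-\tilde p_{n,d})\Big)d\theta\Big].
\]
By \eqref{eq:greedy}, $\bar Y$ is the same expression, with $\lambda_t(k_n,d)$ in place of $\tilde p_{n,d}$ in the sum and $e^{-\lambda_t(k_n,d)}$ in place of $1-\tilde p_{n,d}$ in the product. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors, and $|e^{-\lambda}-1+\lambda|\le\lambda^2/2$. Hence
\[
\big|\E[Y\mid\cF_t]-\bar Y\big|\le2p\sum_{n\in[N]}\tau_n+\frac{Np^2}2 .
\]
By Lemma~\ref{lem:tv}, the expectations of these errors sum over $t$ to at most $a^2\alpha^{3/2}\sqrt{2N}+\alpha a^2/2$. Since $\E|E_t|^2\le a^2+a$, the quadratic terms in \eqref{eq:l2} sum in expectation to at most $2\alpha^2a^3(a+1)$, and so do those in \eqref{eq:l3}.

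Combine \eqref{eq:l1} with the upper bound in \eqref{eq:l3} and sum over $t$. This gives $\E|X_{T+1}|\ge U_1(X_1)-\mathcal E$ for every algorithm, that is, $\ON\le\Phi+\mathcal E$. Combining \eqref{eq:l2} with the lower bound in \eqref{eq:l3} gives $\E|X_{T+1}|\le U_1(X_1)+\mathcal E+1$ for \BInd, that is, $\ALG\ge\Phi-\mathcal E-1$.
\end{proof}

\end{document}
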